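# Oblivious Bounds for the Simultaneous Dissociation of Many Variables

Claude

*Autonomous unpublished manuscript*

Dissociation bounds the probability of a Boolean function by replacing the occurrences of a variable with independent copies. Gatterbauer and Suciu determined which probabilities for the copies give oblivious bounds when *one* variable is dissociated. We extend their theorem to arbitrary dissociations of *any number* of variables. We give local conditions that are necessary under the same kind of non-degeneracy assumption as theirs. These conditions become sufficient after a rescaling that depends only on the number $k$ of dissociated variables per term, and not on the number of copies. For $k=1$ no rescaling is needed, and their theorem is recovered. If every occurrence has its own copy, halving the probabilities suffices for every $k$. For 2-partite formulas we determine the optimal constant, and we show that an exact test is already #P-hard. The resulting lower bounds are within a constant factor of the true probability for every fixed $k$, whereas iterating the one-variable theorem can lose a factor of order $n^{k-1}$.

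## 1. INTRODUCTION

Evaluating a query on a probabilistic database means computing the probability of a positive DNF, which is #P-hard even with two variables per term [Provan and Ball 1983]. *Dissociation* replaces the formula $f$ by a simpler formula $f'$, in which different occurrences of a variable become independent copies. The copies need new probabilities $\mathbf p'$. These form an *oblivious bound* if $\mathbb P[f']$ bounds $\mathbb P[f]$ whatever the probabilities of the remaining variables are.

Gatterbauer and Suciu [2014, Theorem 4.8] characterize oblivious bounds for a single variable. If a variable with probability $p$ is dissociated across a disjunction, lower bounds require $\prod_j(1-p'_j)\ge 1-p$, and upper bounds require $p'_j\ge p$. Applications dissociate many variables, and do so by iterating this theorem. The authors point out that iteration preserves sufficiency but not necessity (their footnote 7). This paper shows that the gap can be polynomial in the size of the formula, and closes it up to a constant for each fixed $k$.

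Our main result is as follows. For a set $A$ of variables, call the terms that contain $A$ the *star* of $A$. These terms can be true only if all of $A$ is true. A lower bound should therefore give the dissociated star a probability of at most $\prod_{x_i\in A}p_i$. We prove that this necessary *star condition* is also sufficient up to a fixed exponent. If each term has at most $k$ dissociated variables, the condition implies

$$1-\mathbb P[f]\ \le\ \big(1-\mathbb P[f']\big)^{\gamma_k},\qquad \gamma_k=\int_0^1\frac{k\,s^{k-1}}{(1+s)^k-s^k}\,ds\ \ge\ \frac1{2^k-1}.$$

The exponent can be moved onto the probabilities of the copies, which gives an oblivious bound in the original sense. Analogous statements hold for upper bounds and for conjunctions. Since $\gamma_1=1$, all four parts of the one-variable theorem are special cases.

*Example* 1.1 (*Two-sided Dissociation*). Consider
$$f=\bigvee_{i,l\in[n]}u_i\,v_l\,y_{il},$$
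where each $u_i$ and $v_l$ has probability $1-e^{-1/n}$. When all $y_{il}$ are true, $\mathbb P[f]=(1-1/e)^2\approx 0.40$. Every read-once dissociation that is justified by iterating the one-variable theorem has probability at most $2/n$ (Prop. 5.2).

Now dissociate all $u_i$ and $v_l$ together. Our results allow each product $u'_{il}v'_{il}$ to have probability $1-e^{-\gamma/n^2}$, where $\gamma=-\ln(2/e-1/e^2)$. This is an oblivious lower bound, and it is exact when all $y_{il}$ are true. ∎

**Iterated and scaled dissociation.** Chou et al. [2018] carry oblivious bounds over to weighted model counting. Van den Heuvel et al. [2019] search for the best lower bound among those that the one-variable theorem allows. Example 1.1 shows that this search space can omit every good bound.

**Spread measures.** The star condition is an analog of the spread condition of Talagrand [2010]. Our key lemma applies the minimal-fragment argument of Park and Pham [2024] to a conditioned product measure. Section 7 says which ingredients are inherited.

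**Main contributions.** (1) We characterize oblivious bounds for arbitrary dissociations, up to a loss that depends only on $k$ and vanishes for $k=1$. (2) For complete dissociations, we reduce the loss to a factor 2 per copy, independently of $k$. (3) We show that the exponent must decay exponentially in $k$, determine it exactly for 2-partite formulas, and prove that an exact test is #P-hard. (4) We derive explicit lower bounds with a worst-case guarantee. For general $k$ we do not determine the optimal exponent.

**Outline.** Section 2 collects notation and known inequalities, and Sect. 3 defines stars. Section 4 proves the main results. Section 5 derives explicit bounds and compares them with iteration, and Sect. 6 illustrates them. Section 7 discusses earlier work, and Sect. 8 lists open problems.

## 2. NOTATION AND KNOWN INEQUALITIES

All Boolean variables are independent. We write $[d]=\{1,\dots,d\}$ and identify a set of variables with their conjunction. The original variables $x_i$ have probabilities $0<p_i<1$ and *rates* $\lambda_i=-\ln(1-p_i)$. Copies may have any probability in $[0,1]$. For a set $A$ of variables, let $p_A=\prod_{x_i\in A}p_i$ and $\lambda_A=\prod_{x_i\in A}\lambda_i$.

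For $a>0$ we write
$$p^{[a]}=1-(1-p)^a,$$
applied coordinatewise to vectors. This operation multiplies the rate by $a$. For $a\in[0,1]$, concavity gives $ap\le p^{[a]}$. Equivalently,
$$-\ln(1-ap)\le -a\ln(1-p),\qquad\text{and therefore}\qquad -\ln(1-p_A)\le\lambda_A. \tag{1}$$

We use three classical inequalities.

- *Harris [1960].* For increasing events $E_a$, the probability that none occurs is at least $\prod_a(1-\mathbb P[E_a])$.
- *Janson [1990], in the weighted form of Riordan and Warnke [2015].* Let $B_a$ be terms with weights $c_a\ge0$. Put $\mu=\sum_a c_a\mathbb P[B_a]$ and $\Delta=\sum c_ac_b\mathbb P[B_a\wedge B_b]$. The second sum is over ordered pairs of terms that share a variable, including $a=b$. If $\mu>0$, the probability that no $B_a$ is true is at most $e^{-\mu^2/\Delta}$.
- *Finner [1992].* If each variable is read by at most $N$ of the nonnegative functions $\phi_v$, then $\mathbb E\prod_v\phi_v\le\prod_v(\mathbb E\,\phi_v^N)^{1/N}$.

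We also need an inequality that goes back to Moore and Shannon [1956].

LEMMA 2.1 (RESCALING). *For a positive function $g$ and $0<a\le1$, we have $\mathbb P_{\mathbf p}[\neg g]^a\le\mathbb P_{\mathbf p^{[a]}}[\neg g]$.*

PROOF. We use induction on the number of variables. Let $D_0\ge D_1$ be the probabilities of $\neg g$ when the first variable is false and true, respectively, and let $z=1-p_1$. It suffices to show
$$\big(D_1+z(D_0-D_1)\big)^a-D_1^a\le (zD_0)^a-(zD_1)^a .$$
Both sides are increments of the concave function $u^a$ over intervals of the same length, and $zD_1\le D_1$. □

## 3. DISSOCIATIONS AND THEIR STARS

Let $f(\mathbf x,\mathbf y)$ and $f'(\mathbf x',\mathbf y)$ be positive in $\mathbf x$ and $\mathbf x'$, respectively. Following Gatterbauer and Suciu [2014], $f'$ is a *dissociation* of $f$ if some substitution $\theta:\mathbf x'\to\mathbf x$ turns $f'$ into $f$. The vector $\mathbf p'$ is an *oblivious lower bound* for $\mathbf p$ if $\mathbb P_{\mathbf p',\mathbf q}[f']\le\mathbb P_{\mathbf p,\mathbf q}[f]$ for all probabilities $\mathbf q$ of $\mathbf y$. Oblivious upper bounds reverse the inequality.

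Both sides are averages over the valuations $\nu$ of $\mathbf y$. It is therefore necessary and sufficient to compare $f'[\nu]$ with $f[\nu]$ for every $\nu$ (their Prop. 4.4).

Every dissociation can be written in the *disjunctive form*
$$f'=g_0\vee\bigvee_{j\in[d]}t'_j\,g_j,\qquad f=g_0\vee\bigvee_{j\in[d]}t_j\,g_j. \tag{2}$$
Here the $g_j$ are arbitrary functions of $\mathbf y$, the $t'_j\subseteq\mathbf x'$ are nonempty, and $t_j=\theta(t'_j)$. Different terms may share copies. For $\mathbf s\subseteq[d]$, we write $t_{\mathbf s}=\bigvee_{j\in\mathbf s}t_j$ and $t'_{\mathbf s}=\bigvee_{j\in\mathbf s}t'_j$.

*Definition* 3.1 (*Star and Cover*). The *star* of a nonempty set $A\subseteq\mathbf x$ is $\mathbf s_A=\{j:A\subseteq t_j\}$. The star of a nonempty set $A'\subseteq\mathbf x'$ is $\mathbf s_{A'}=\{j:A'\subseteq t'_j\}$. The function $f'$ *covers* $\mathbf s$ if $f'[\nu]=t'_{\mathbf s}$ for some $\nu$.

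This extends the notion of cover in the one-variable theorem. If $g_0=0$ and the $g_j$ are distinct variables, as in Example 1.1, every set is covered.

*Definition* 3.2 (*Star Conditions*). The *lower* and *upper star conditions* are
$$\mathbb P_{\mathbf p'}[t'_{\mathbf s_A}]\le p_A\quad\text{for all nonempty }A\subseteq\mathbf x, \tag{L}$$
$$\mathbb P_{\mathbf p}[t_{\mathbf s_{A'}}]\le p'_{A'}\quad\text{for all nonempty }A'\subseteq\mathbf x'. \tag{U}$$

If the terms have size at most $k$, each condition consists of fewer than $2^kd$ nontrivial inequalities. The comparison over valuations can involve $2^d$.

*Example* 3.3 (*One Variable*). A disjunctive dissociation of one variable $x$ has $t_j=\{x\}$ and $t'_j=\{x'_j\}$. The stars are $[d]$ and the singletons. Condition (L) reads $\prod_j(1-p'_j)\ge1-p$, and (U) reads $p'_j\ge p$ for all $j$. These are the conditions of Gatterbauer and Suciu. ∎

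## 4. OBLIVIOUS BOUNDS FOR ARBITRARY DISSOCIATIONS

We first bound the probability that a DNF is false (Sect. 4.1), and deduce the main theorem (Sect. 4.2). We then treat complete dissociations (Sect. 4.3) and ask how much loss is unavoidable (Sect. 4.4).

### 4.1. A Bound through Undercovers

For $r>0$, define
$$\gamma_k(r)=\int_0^r\frac{k\,s^{k-1}}{(1+s)^k-s^k}\,ds,\qquad\gamma_k=\gamma_k(1),$$
and let $r_k$ be the solution of $\gamma_k(r_k)=1$. The integrand is at most 1, so $\gamma_k\le1$. It is also at least the derivative of $1/((1+1/s)^k-1)$, because that derivative equals the integrand times $(1+s)^{k-1}/((1+s)^k-s^k)\le1$. Hence
$$\gamma_k\ge\frac1{2^k-1},\qquad r_k\le\frac1{2^{1/k}-1}\le\frac{k}{\ln 2}.$$

The table gives the first values, together with the ceiling $\gamma_k^*$ proved in Sect. 4.4.

| $k$ | $\gamma_k$ | $\gamma_k^*$ | $r_k$ |
|---|---|---|---|
| 1 | 1 | 1 | 1 |
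| 2 | 0.451 | 0.510 | 1.753 |
| 3 | 0.220 | 0.291 | 2.361 |

*Definition* 4.1 (*Undercover*). Let $\mathcal H$ be a family of nonempty sets of variables. An *undercover* of $\mathcal H$ is a family $\mathcal G$ of nonempty sets such that each member of $\mathcal H$ contains a member of $\mathcal G$. Let $c(\mathcal H)$ be the minimum of $\sum_{A\in\mathcal G}\lambda_A$ over all undercovers.

LEMMA 4.2 (UNDERCOVER BOUND). *If all members of $\mathcal H$ have size at most $k$, then for every $r>0$,*
$$\mathbb P_{\mathbf p^{[r]}}[\text{no member of }\mathcal H\text{ is true}]\le e^{-\gamma_k(r)\,c(\mathcal H)}.$$

PROOF. For $s>0$, let $\mu_s$ be the distribution of the set of true variables under $\mathbf p^{[s]}$. Let $\mathcal D$ consist of the sets that contain no member of $\mathcal H$. Put $D(s)=\mu_s(\mathcal D)>0$, with $D(0)=1$. Call $(U,x_i)$ a *boundary pair* if $U\in\mathcal D$ and $U\cup\{x_i\}\notin\mathcal D$. Since $\frac{d}{ds}p_i^{[s]}=\lambda_i(1-p_i^{[s]})$, differentiation gives
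$$-D'(s)=\sum_{\text{boundary pairs }(U,x_i)}\mu_s(U)\,\lambda_i. \tag{3}$$

For $W\in\mathcal D$, let $\mathcal G_W$ consist of the inclusion-minimal sets $T$ with $W\cup T\notin\mathcal D$. These sets are nonempty and disjoint from $W$. They form an undercover, since $W\cup t\notin\mathcal D$ for all $t\in\mathcal H$. Thus
$$c(\mathcal H)\,D(s)\le\sum_{W\in\mathcal D}\ \sum_{T\in\mathcal G_W}\mu_s(W)\,\lambda_T. \tag{4}$$

Consider a triple $(W,T,x_i)$ with $T\in\mathcal G_W$, $|T|=a$ and $x_i\in T$. Put $U=(W\cup T)\setminus\{x_i\}$. By the minimality of $T$, the pair $(U,x_i)$ is a boundary pair. Adding a variable $x_l$ to a set multiplies its measure by $e^{s\lambda_l}-1\ge s\lambda_l$. Hence
$$\mu_s(W)\,\lambda_T\le s^{1-a}\mu_s(U)\,\lambda_i.$$

We next count the triples that give the same pair $(U,x_i)$. Fix a member $t\in\mathcal H$ with $t\subseteq U\cup\{x_i\}$. For each such triple, $t\setminus W\subseteq T$ and $W\cup(t\setminus W)\notin\mathcal D$, so minimality forces $T=t\setminus W$. Thus $x_i\in T\subseteq t$, which leaves at most $\binom{k-1}{a-1}$ choices for $T$. The set $T$ then determines $W$. In particular, $a\le k$.

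Each pair $(W,T)$ with $|T|=a$ occurs in $a$ triples. By Eq. 3, these pairs contribute at most $\frac1a\binom{k-1}{a-1}s^{1-a}(-D'(s))$ to Eq. 4. Summing over $a$ gives
$$c(\mathcal H)\,D(s)\le-D'(s)\sum_{a=1}^k\frac1k\binom ka s^{1-a}=-D'(s)\,\frac{(1+s)^k-s^k}{k\,s^{k-1}}.$$
Integrating $-D'/D$ from $0$ to $r$ proves the lemma. □

By Eq. 1, it follows that some undercover $\mathcal G$ satisfies
$$\mathbb P_{\mathbf p^{[r]}}[\text{no member of }\mathcal H\text{ is true}]\le\prod_{A\in\mathcal G}(1-p_A)^{\gamma_k(r)}. \tag{5}$$
There are finitely many undercovers. By continuity, this statement therefore also holds when some probabilities are 0 or 1.

### 4.2. Characterization of Oblivious Bounds through Stars

THEOREM 4.3 (OBLIVIOUS BOUNDS FOR ARBITRARY DISSOCIATIONS). *Let $f'$ be a dissociation of $f$ in the form of Eq. 2.*

(1) *If $\mathbf p'$ is an oblivious lower bound and $f'$ covers all nonempty stars $\mathbf s_A$, then* (L) *holds. Conversely, if* (L) *holds and $|t_j|\le k$ for all $j$, then:*

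- (a) *$\mathbb P_{\mathbf p,\mathbf q}[f]\ge\mathbb P_{\mathbf p',\mathbf q}[f']^{[\gamma_k]}$ for all $\mathbf q$;*
- (b) *$\mathbf p'^{[\gamma_k]}$ is an oblivious lower bound for $\mathbf p$;*
- (c) *$\mathbf p'$ is an oblivious lower bound for $\mathbf p^{[r_k]}$.*

(2) *If $\mathbf p'$ is an oblivious upper bound and $f'$ covers all nonempty stars $\mathbf s_{A'}$, then* (U) *holds. Conversely, if* (U) *holds and $|t'_j|\le k$ for all $j$, then:*

- (a) *$\mathbb P_{\mathbf p',\mathbf q}[f']\ge\mathbb P_{\mathbf p,\mathbf q}[f]^{[\gamma_k]}$ for all $\mathbf q$;*
- (b) *$\mathbf p'$ is an oblivious upper bound for $\mathbf p^{[\gamma_k]}$;*
- (c) *$\mathbf p'^{[r_k]}$ is an oblivious upper bound for $\mathbf p$.*

*The duals hold for the conjunctive form $f'=g_0\wedge\bigwedge_j(t'_j\vee g_j)$, where $t'_j$ and $t_j$ are read as clauses and covers are defined with conjunctions. In particular:*

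(3) *The conditions $\mathbb P_{\mathbf p'}[\bigwedge_{j\in\mathbf s_A}t'_j]\ge\mathbb P_{\mathbf p}[\bigvee A]$ are necessary for an oblivious upper bound if these stars are covered. If they hold and all $|t_j|\le k$, then raising each entry of $\mathbf p'$ to the power $\gamma_k$ gives an oblivious upper bound.*

(4) *The conditions $\mathbb P_{\mathbf p}[\bigwedge_{j\in\mathbf s_{A'}}t_j]\ge\mathbb P_{\mathbf p'}[\bigvee A']$ are necessary for an oblivious lower bound if these stars are covered. If they hold and all $|t'_j|\le k$, then raising each entry of $\mathbf p'$ to the power $r_k$ gives an oblivious lower bound.*

PROOF. (1) For necessity, choose $\nu$ with $f'[\nu]=t'_{\mathbf s_A}$. Applying $\theta$ gives $f[\nu]=t_{\mathbf s_A}$, and this function implies $A$. Hence
$$\mathbb P_{\mathbf p'}[t'_{\mathbf s_A}]\le\mathbb P_{\mathbf p}[t_{\mathbf s_A}]\le p_A.$$

For the converse, we show that for every $\nu$ and $r>0$,
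$$\mathbb P_{\mathbf p^{[r]}}[\neg f[\nu]]\le\mathbb P_{\mathbf p'}[\neg f'[\nu]]^{\gamma_k(r)}. \tag{6}$$
If $g_0[\nu]=1$, both sides are 0. Otherwise $f[\nu]=t_{\mathbf s}$ and $f'[\nu]=t'_{\mathbf s}$, where $\mathbf s=\{j\in[d]:g_j[\nu]=1\}$. Let $\mathcal G$ be an undercover of $\{t_j:j\in\mathbf s\}$ that satisfies Eq. 5. Then $\mathbf s\subseteq\bigcup_{A\in\mathcal G}\mathbf s_A$. The events $t'_{\mathbf s_A}$ are increasing, so Harris's inequality and (L) give
$$\mathbb P_{\mathbf p'}[\neg t'_{\mathbf s}]\ge\prod_{A\in\mathcal G}\big(1-\mathbb P_{\mathbf p'}[t'_{\mathbf s_A}]\big)\ge\prod_{A\in\mathcal G}(1-p_A).$$
Together with Eq. 5, this proves Eq. 6.

For (a), take $r=1$, average over $\nu$, and use the concavity of $u^{\gamma_k}$. For (b), take $r=1$ and apply Lemma 2.1 to $f'[\nu]$. For (c), take $r=r_k$.

(2) The proof of (1) uses only the fact that $f[\nu]$ and $f'[\nu]$ are disjunctions over the same index set. We may therefore exchange the roles of $(f,\mathbf p)$ and $(f',\mathbf p')$.

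(3), (4) Negate both functions and all variables in $\mathbf x$ and $\mathbf x'$. This turns the conjunctive form into Eq. 2, complements all probabilities, and exchanges upper and lower bounds. □

For one variable, Example 3.3 and $\gamma_1=r_1=1$ give Theorem 4.8 of Gatterbauer and Suciu [2014], with the same cover hypotheses. The proof works one valuation at a time, so the variables $\mathbf y$ may be arbitrarily correlated with each other. If $f'$ is read-once and covers its stars, each $t'_{\mathbf s_A}$ is a restriction of $f'$. Condition (L) can then be checked in polynomial time for fixed $k$.

### 4.3. Complete Dissociations

Call a dissociation *complete* if every occurrence has its own copy, that is, if the $t'_j$ are pairwise disjoint and $|t'_j|=|t_j|$. Only the probabilities $\pi_j=\mathbb P_{\mathbf p'}[t'_j]$ then matter, and (L) becomes
$$\prod_{j\in\mathbf s_A}(1-\pi_j)\ge1-p_A\quad\text{for all nonempty }A. \tag{7}$$
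In this case the loss per copy does not depend on the size of the terms.

THEOREM 4.4 (COMPLETE DISSOCIATIONS). *Let $f'$ be a complete dissociation of $f$.*

(1) *If $\pi_j\ge\mathbb P_{\mathbf p}[t_j]$ for all $j$, then $\mathbf p'$ is an oblivious upper bound. The converse holds if $f'$ covers all singletons.*

(2) *If Eq. 7 holds, then $\mathbf p'/2$ is an oblivious lower bound. More precisely, it suffices to replace each $\pi_j$ by $\pi_j^{[1/b_j]}$, where $b_j=2^{|t_j|}-1$.*

PROOF. (1) Sufficiency is Harris's inequality. Necessity follows from the valuation that covers $\{j\}$.

(2) Put $w_j=-\ln(1-\pi_j)$ and $c_j=w_j/b_j$. By Eqs. 7 and 1, we have $\sum_{j\in\mathbf s_A}w_j\le\lambda_A$. Fix $\mathbf s\subseteq[d]$ and let $\mu=\sum_{j\in\mathbf s}c_j$. We must show $\mathbb P[\neg t_{\mathbf s}]\le e^{-\mu}$, and we may assume $\mu>0$.

Write each $x_i$ as a disjunction of $N$ independent variables of probability $\varepsilon_i=1-e^{-\lambda_i/N}$. The term $t_j$ expands into $N^{|t_j|}$ terms. Give each of them the weight $c_j/\prod_{x_i\in t_j}(N\varepsilon_i)$. The first quantity in Janson's inequality is then $\mu$. Grouping pairs of terms by the set $A$ on which they agree gives
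$$\Delta\le\sum_{A\ne\emptyset}\Big(\sum_{j\in\mathbf s\cap\mathbf s_A}c_j\Big)^2\prod_{x_i\in A}\frac1{N\varepsilon_i}.$$
As $N\to\infty$, the last product tends to $1/\lambda_A$. By Cauchy–Schwarz,
$$\Big(\sum_{j\in\mathbf s\cap\mathbf s_A}c_j\Big)^2\le\lambda_A\sum_{j\in\mathbf s\cap\mathbf s_A}\frac{w_j}{b_j^2}.$$
Each $j$ lies in the stars of exactly $b_j$ sets $A$. Hence $\limsup\Delta\le\sum_{j\in\mathbf s}w_j/b_j=\mu$, and Janson's inequality gives the claim.

Finally, halving every copy gives $t'_j$ the probability $2^{-|t_j|}\pi_j\le\pi_j/b_j\le\pi_j^{[1/b_j]}$. □

Thus, when the stars are covered, the set $\mathcal O$ of oblivious lower bounds and the set $\mathcal S$ defined by Eq. 7 satisfy $\frac12\mathcal S\subseteq\mathcal O\subseteq\mathcal S$.

### 4.4. Optimality of the Loss

Let $\varphi_{n,k}$ be the following formula. It has $k$ blocks of $n$ variables, each of rate $1/n$. For each of the $n^k$ sets $t_j$ with one variable from every block, it has a term $t_jy_j$, where $y_j$ is a new variable. Put
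$$\gamma_k^*=-\ln\big(1-(1-1/e)^k\big).$$

PROPOSITION 4.5 (UNAVOIDABLE LOSS). *In Theorem 4.3(1), the exponent $\gamma_k$ cannot be replaced by a number larger than $\gamma_k^*$, and $r_k$ cannot be replaced by a number smaller than $\ln(2k)$. In Theorem 4.4(2), the factor $1/2$ cannot be replaced by a constant larger than $1-1/e$.*

PROOF. Dissociate $\varphi_{n,k}$ completely, and let $p=1-e^{-1/n}$. In each term, give one copy the rate $p^k$ and give the other copies probability 1. A nonempty star of a set of size $a$ has total rate
$$n^{k-a}p^k\le p^a\le-\ln(1-p^a),$$
so (L) holds. The total rate of all terms is $(np)^k$, which tends to 1.

Set all $y_j$ to true. Under $\mathbf p^{[r]}$, the original formula is false with probability $1-(1-e^{-r})^k$. For $r=1$ this is $e^{-\gamma_k^*}$, which proves the claim about (a) and (b). Statement (c) requires $(1-e^{-r})^k\ge1-1/e$, and so $e^{-r}\le-\ln(1-1/e)/k<1/(2k)$.

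Multiplying all copies by $c\le1$ makes the total rate tend to $c^k$. Hence $c\le(\gamma_k^*)^{1/k}$, and this bound tends to $1-1/e$ as $k\to\infty$. □

The ceiling is attained in the basic #P-hard case. Call a family of terms *2-partite* if the variables split into two classes and each term has at most one variable from each class.

THEOREM 4.6 (OPTIMAL EXPONENT FOR 2-PARTITE FORMULAS). *If the terms $t_j$ are 2-partite, then statements (a) and (b) of Theorem 4.3(1) hold with $\gamma_2^*=-\ln(2/e-1/e^2)$ in place of $\gamma_2$. No larger exponent is possible.*

PROOF. Optimality follows from the proof of Prop. 4.5, since $\varphi_{n,2}$ is 2-partite. For validity, it suffices to prove Lemma 4.2 for $r=1$ with the constant $\gamma_2^*$ when $\mathcal H$ is 2-partite.

Suppose that $\{x_i\}\in\mathcal H$, and delete all members that contain $x_i$. This lowers $-\ln D(1)$ by exactly $\lambda_i$ and lowers $c(\mathcal H)$ by at most $\lambda_i$. We may therefore assume that $\mathcal H$ is a bipartite graph. By continuity, we may also assume that the rates are rational.

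Join a source to each left vertex $i$ with capacity $\lambda_i$, and join each right vertex $l$ to a sink with capacity $\lambda_l$. Give the edge $il$ the capacity $\lambda_i\lambda_l$. Every cut yields an undercover whose cost is the capacity of the cut. Hence there is a rational flow $(w_{il})$ of value at least $c(\mathcal H)$.

Choose $N$ so that all numbers $N\lambda_i$, $N\lambda_l$, $Nw_{il}/\lambda_i$ and $Nw_{il}/\lambda_l$ are integers. Write each variable of rate $\lambda$ as a disjunction of a block of $N\lambda$ variables of rate $1/N$. Between the blocks $i$ and $l$, place a simple biregular graph with $N^2w_{il}$ edges. This is possible because $w_{il}\le\lambda_i\lambda_l$. The resulting graph $G$ has maximum degree at most $N$ and at least $N^2c(\mathcal H)$ edges. If no member of $\mathcal H$ is true, then no edge of $G$ has both ends true.

For a right vertex $v$ of $G$ with degree $d_v$, let $\phi_v=e^{-1/N}$ if some neighbor of $v$ is true, and let $\phi_v=1$ otherwise. Conditioning on the left vertices and applying Finner's inequality gives
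$$D(1)\le\mathbb E\prod_v\phi_v\le\exp\Big(-\frac1N\sum_v\psi(d_v/N)\Big),$$
where $\psi(u)=-\ln\big(e^{-1}+(1-e^{-1})e^{-u}\big)$. The function $\psi$ is concave, with $\psi(0)=0$ and $\psi(1)=\gamma_2^*$. Hence $\psi(d_v/N)\ge\gamma_2^*d_v/N$, and $D(1)\le e^{-\gamma_2^*c(\mathcal H)}$. □

One may ask whether other easily checked conditions could avoid the loss altogether. They cannot, unless #P-hard problems are solvable in polynomial time.

PROPOSITION 4.7 (HARDNESS OF AN EXACT TEST). *Deciding whether a rational vector $\mathbf p'$ is an oblivious lower bound is #P-hard under Turing reductions. This holds even for complete dissociations of 2-partite formulas.*

PROOF. We count the independent sets of a connected bipartite graph with $n$ vertices and edge set $E$, where $|E|=d\ge1$. This problem is #P-hard [Provan and Ball 1983].

Let $f=\bigvee_{e=uv\in E}x_ux_vy_e$, and give each $x_u$ the probability $p=1/(2^b+1)$, where $b=n+2d+5$. Put $\delta=5\cdot2^dp^4$, so that $(d+1)\delta<p^3/2$. Let $a_e$ be the number of edges adjacent to $e$. For $|\varepsilon|\le\delta$, choose the copies so that
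$$\pi_e=p^2-\tfrac12a_ep^3+\varepsilon\ \in[0,2p^2].$$

For $\mathbf s\subseteq E$, let $\partial\mathbf s$ be the number of adjacent pairs of edges with exactly one edge in $\mathbf s$. Apart from single edges and adjacent pairs, every nonempty set of edges spans at least four vertices. Inclusion–exclusion therefore gives
$$\mathbb P[t_{\mathbf s}]-\mathbb P[t'_{\mathbf s}]=\tfrac12p^3\,\partial\mathbf s-|\mathbf s|\,\varepsilon+R,\qquad|R|\le2^dp^4+2^d(2p^2)^2=\delta.$$

If $\emptyset\ne\mathbf s\ne E$, connectivity gives $\partial\mathbf s\ge1$, and the difference is positive. For $\mathbf s=E$, the difference is strictly decreasing in $\varepsilon$ and has a zero $\varepsilon^*\in[-\delta,\delta]$. Hence $\mathbf p'$ is an oblivious lower bound exactly when $\varepsilon\le\varepsilon^*$.

Binary search now determines $\varepsilon^*$, and with it $\mathbb P[t_E]$, to any polynomial number of bits. This determines the integer
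$$(2^b+1)^n\,\mathbb P[\neg t_E]=\sum_{I\text{ independent}}2^{b(n-|I|)}.$$
Its digits in base $2^b$ count the independent sets of each size. □

## 5. EXPLICIT BOUNDS FOR PROBABILISTIC QUERIES

The lineage of a conjunctive query with $k$ probabilistic atoms has at most $k$ variables per term. Lemma 4.2 turns the choice of a lower bound into a packing problem.

COROLLARY 5.1 (EXPLICIT LOWER BOUNDS). *Consider a complete dissociation with all $|t_j|\le k$. Let $w_j\ge0$ satisfy*
$$\sum_{j\in\mathbf s_A}w_j\le\lambda_A\quad\text{for all nonempty }A. \tag{8}$$
*Then $\pi_j=1-e^{-\gamma_kw_j}$ defines an oblivious lower bound. If $\mathbf w$ maximizes $\sum_jw_j$ subject to Eq. 8, then*
$$\frac{\gamma_k}{k}\,\mathbb P[t_{[d]}]\ \le\ \mathbb P[t_{[d]}]^{[\gamma_k/k]}\ \le\ \mathbb P[t'_{[d]}]\ \le\ \mathbb P[t_{[d]}].$$
*For 2-partite terms, $\gamma_2^*$ may replace $\gamma_2$.*

PROOF. By Eq. 8, every undercover of $\{t_j:j\in\mathbf s\}$ costs at least $\sum_{j\in\mathbf s}w_j$. Lemma 4.2, or the proof of Theorem 4.6 in the 2-partite case, then gives $\mathbb P[\neg t_{\mathbf s}]\le\mathbb P[\neg t'_{\mathbf s}]$. This proves the first claim.

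Let $M$ be the maximum. It remains to show $-\ln\mathbb P[\neg t_{[d]}]\le kM$. By linear programming duality, there are numbers $z_A\ge0$ with $\sum_{A\subseteq t_j}z_A\ge1$ for all $j$ and $\sum_Az_A\lambda_A=M$. Define
$$Z_i=\sum_{A\ni x_i}\frac{z_A}{|A|}\,\mathbf 1[A\setminus\{x_i\}\text{ is true}],\qquad\alpha_i=\mathbb P[Z_i\ge1/k].$$

If $t_j$ is true, then $\sum_{x_i\in t_j}Z_i\ge1$. Hence one of the increasing events "$x_i$ is true and $Z_i\ge1/k$" occurs. This event has probability $p_i\alpha_i$, since $Z_i$ does not depend on $x_i$. Harris's inequality, Eq. 1 and Markov's inequality give
$$-\ln\mathbb P[\neg t_{[d]}]\le\sum_i\lambda_i\alpha_i\le k\sum_i\sum_{A\ni x_i}\frac{z_A}{|A|}\,\lambda_i\,p_{A\setminus\{x_i\}}\le kM.$$
□

For 2-partite formulas, the guaranteed ratio is $2/\gamma_2^*<4$.

A feasible choice that needs no optimization, but does not carry this guarantee, is
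$$w_j=\min_{\emptyset\ne A\subseteq t_j}\frac{\lambda_A}{|\mathbf s_A|}. \tag{9}$$
The numbers $|\mathbf s_A|$ are group-by counts over the join, so a relational engine can compute this bound. For one variable, Eq. 9 gives the symmetric bound $1-\sqrt[d]{1-p}$ of Gatterbauer and Suciu.

Iterating the one-variable theorem requires that the rates of the copies of each variable sum to at most the rate of that variable. This restriction rules out any guarantee like Corollary 5.1.

PROPOSITION 5.2 (LOSS OF ITERATION). *Let $f'$ be obtained from $\varphi_{n,k}$ by renaming occurrences of the block variables, and suppose that $f'$ is complete or read-once. If the rates of the copies of each variable sum to at most $1/n$, then $\mathbb P[f']\le k\,n^{1-k}$ for all $\mathbf q$. In contrast, Eq. 9 gives the bound $1-e^{-\gamma_k}$ when all $y_j$ are true.*

PROOF. We claim that each term has a copy that occurs in no other term. This is clear for a complete dissociation.

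Suppose that $f'$ is read-once, and let $z,z'$ be copies in a common term. If some term $j$ contains $z$ but not $z'$, and some term $l$ contains $z'$ but not $z$, then $y_j,z,z',y_l$ is an induced path in the primal graph. This is impossible for a read-once function [Gurvich 1977]. The sets of terms that contain $z$ and $z'$ are therefore nested. Within a term, the copy with the smallest such set occurs only in terms that contain all $k$ copies, hence only in that term. This proves the claim.

Every copy has probability at most $1/n$, and the probabilities of all copies sum to at most $k$. Charging each term to its private copy gives $\mathbb P[f']\le k\,n^{1-k}$. Finally, Eq. 9 gives $w_j=n^{-k}$ for each of the $n^k$ terms. □

On a particular formula, iteration can still be better. Both bounds are valid, so one can take the larger.

## 6. ILLUSTRATION

*Example* 6.1 (*Complete Bipartite Graph*). Gatterbauer and Suciu [2014, Example 7.5] consider $\bigvee_{i,l\in[n]}u_iv_l$, with a common probability $p$ chosen so that the formula has probability $0.5$. Their lower bound is $1-(1-p^2)^n$, which tends to 0.

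Here the common rate $\lambda$ satisfies $n\lambda=-\ln(1-\sqrt{0.5})\approx1.228$. Equation 9 gives $w_j=\min(\lambda/n,\lambda^2)=\lambda/n$. Corollary 5.1 therefore yields the oblivious lower bound
$$1-e^{-\gamma_2^*n\lambda}\approx0.465$$
for every $n$. ∎

## 7. RELATED WORK AND DISCUSSION

The framework, the reduction to valuations and the one-variable theorem are due to Gatterbauer and Suciu [2014]. Gatterbauer and Suciu [2017] develop upper bounds from query plans. Chou et al. [2018] and Van den Heuvel et al. [2019] build on the one-variable conditions. We are not aware of an earlier characterization, exact or approximate, for simultaneous dissociation.

Finner's inequality also treats many variables at once, and Pelekis et al. [2015] use it to bound the probability that no term is true. It weights the terms by a fractional matching. On $\varphi_{n,k}$ the total weight is at most $n$, so the resulting lower bound is again at most $n^{1-k}$. The last step of Theorem 4.6 follows the bound of Kahn [2001] on independent sets, in the Hölder form of Lubetzky and Zhao [2015]. The flow argument is what makes it apply to arbitrary dissociations.

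Theorem 4.4 is an application of Janson's inequality, and a loss of order $2^k$ is familiar from second-moment arguments for spread measures. That proof uses the independence of the dissociated terms. Theorem 4.3 allows shared copies, and for this it needs the undercovers of Lemma 4.2. Minimal fragments and their recovery from a single term come from Park and Pham [2024]. Differentiating the logarithm of the probability parallels Janson's proof. The block formula of Prop. 4.5 is the standard example for the logarithmic factor in threshold theorems.

Campos and Samotij [2024] bound the probability that no term is true by the cost of an undercover at a reduced density. Two recent preprints, *Containers meets Park–Pham* [2026] and *On the Campos–Samotij–Cheng conjecture* [2027], continue this line of work. Any bound of that form can replace Lemma 4.2 in the proof of statement (c), so we do not claim that $r_k$ is the best known value for large $k$.

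Statements (a) and (b) concern the unchanged density. Reducing the density by a factor $K$ multiplies the cost of a $k$-set by $K^{-k}$, and $K$ must grow at least like $\ln k$. Such bounds therefore do not directly give an exponent of the form $2^{-O(k)}$. By Lemma 4.2 and Prop. 4.5, this is the correct order.

## 8. OUTLOOK

The star conditions describe the oblivious bounds of every dissociation whose stars are covered. The description is exact for $k=1$ and holds up to a constant for every fixed $k$.

Two questions remain. First, the optimal exponent lies between $\gamma_k$ and $\gamma_k^*$, and we have shown that it equals $\gamma_k^*$ only for $k=1$ and for 2-partite formulas. Equality for all $k$ would mean that complete $k$-partite formulas are the worst case. Second, Prop. 4.7 rules out an efficient exact test, but it leaves open how closely an efficient test can approximate the set of oblivious bounds.
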